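# An entanglement dichotomy for the Anderson transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entanglement between well separated regions of a disordered lattice, for Anderson Hamiltonians on $\mathbb Z^d$ with finite-range hopping and independent site energies of bounded density. Every energy falls into one of two cases. If it is localized, the entanglement across a gap of width $L$ is stretched-exponentially small. Otherwise it is at least $\varepsilon$ with probability at least $\varepsilon$, at all dyadic scales outside a set of upper density $C_d/\log(1/\varepsilon)$. This holds for the single-particle entanglement summed over the eigenstates in a shrinking energy window, and for the Fermi sea at some Fermi level in that window. The constant depends only on the dimension, and mobility edges belong to the second case. It follows that an open interval of Fermi levels is localized as soon as the mean square of the Fermi projection is $o(|x|^{-2d})$ uniformly on it. This is the exponent that scale invariance suggests at a critical point.

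## I. Introduction

A single particle on a lattice can entangle two regions, because the occupation numbers of the sites provide a tensor product structure [1]. This entanglement has been used to probe localization transitions [2]. Shekhar and Shukla [3] argued that its statistics depend on the system only through one collective parameter. They tested this numerically on the three-dimensional Anderson model and the Rosenzweig–Porter ensemble, and asked for an extension to Slater determinants. Behind such studies lies a basic question: does entanglement detect the end of the localized phase, with a threshold that is independent of the details of the system?

One direction is understood. Localization makes correlations decay quickly and gives an area law for the Fermi sea [4, 5]. The converse results known to us require a fast rate of decay. Germinet and Klein [6, 7] characterized the localized region by stretched-exponential decay of the Fermi projection, and noted that a sufficiently high inverse power is enough. Aizenman, Schenker, Friedrich and Hundertmark [8] obtained lower bounds of order $L^{-3(d-1)}$ and $L^{-4(d-1)}$ for fractional moments of Green functions at a mobility edge, and did not expect these powers to be optimal. For two-dimensional Hall systems, topology supplies further information [9, 10]. A recent preprint [11] establishes extended states at weak disorder for $d\ge3$, but does not describe the mobility edge.

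Scaling theory [12] suggests much more. At a critical point, the mutual information of the Fermi sea between two regions of size $L$ at distance $L$ should be of order one. The mean square of the Fermi projection should therefore decay as $|x|^{-2d}$.

In this work we prove lower bounds of this strength at every energy that is not localized, in every dimension and without a small parameter. The constants depend on $d$ only. There are three restrictions. The constant lower bounds allow a small fraction of exceptional scales. The Fermi level may have to be shifted by an amount that vanishes as $L\to\infty$. The single-particle bound concerns a sum over the eigenstates in a shrinking window, and not each eigenstate separately.

The difficulty is that, at energy resolution $\eta$, small entanglement makes the resolvent small only in comparison with $1/\eta$. Cutting the system into boxes then costs powers of $L$, which a constant cannot pay for. We avoid this by comparing resolution $\eta/M$ with resolution $\eta$, at a cost proportional to $M$ alone. Each weakly entangled scale improves the resolution by a large factor, while the length grows by a fixed factor. If there are too many such scales, the resolution overtakes the level spacing and localization follows. The quantity we iterate is a sensitivity to boundary conditions in the spirit of [13]. Our treatment of a single bad box comes from multiscale analysis [14, 15], and the principle that slow transport forces localization is that of [6].

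The paper is arranged as follows. Section II introduces the entanglement measures and section III the ensembles. Section IV derives the inequalities obeyed by the sensitivity parameter. Section V states and proves the main results, Theorems 1 and 2. Section VI applies them to two standard Hamiltonians, and section VII lists what remains open.

## II. Entanglement measures

Let $\Gamma$ be the projection onto the occupied orbitals of a Slater determinant, and let $\chi_A$ be the projection onto a finite set of sites $A$. The entanglement entropy of $A$ is [16]
$$S_A=\operatorname{tr}h(\chi_A\Gamma\chi_A),\qquad h(p)=-p\log p-(1-p)\log(1-p).$$
For one particle, $\Gamma=|\psi\rangle\langle\psi|$. Then $S_A=h(P_A)$ with $P_A=\sum_{x\in A}|\psi(x)|^2$, which is the single-particle entanglement entropy of [2, 3].

For disjoint finite sets $A,B$ we put
$$I(A,B)=S_A+S_B-S_{A\cup B},\qquad \mathcal C(A,B)=2\|\chi_A\Gamma\chi_B\|,$$
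where $\|\cdot\|$ is the operator norm. For one particle, $\mathcal C=2\sqrt{P_AP_B}$ is the concurrence [17]. In general, $\mathcal C$ is the largest expectation of $c_a^\dagger c_b+c_b^\dagger c_a$ over modes $a$ in $A$ and $b$ in $B$. This expectation vanishes in every mixture of products of states with definite fermion parity, so $\mathcal C$ witnesses entanglement.

**Lemma 1.** $\ \mathcal C^2\le I\le 2|A\cup B|\,\mathcal C^{1/2}$.

*Proof.* Let $\Gamma_1$ be the compression of $\Gamma$ to $A\cup B$, and let $\Gamma_0$ be its block diagonal part. Then $\Gamma_0$ is the average of $\Gamma_1$ and its conjugate by $\chi_A-\chi_B$. Since $h''\le-4$, the function $g(p)=h(p)+2p^2$ is concave, so $\operatorname{tr}g(\Gamma_0)\ge\operatorname{tr}g(\Gamma_1)$. This reads $I\ge4\|\chi_A\Gamma\chi_B\|_{\rm HS}^2\ge\mathcal C^2$.

The ordered eigenvalues of $\Gamma_0$ and $\Gamma_1$ differ by at most $\mathcal C/2$. Also $|h(p)-h(p')|\le2|p-p'|^{1/2}$, because $\int_0^1h'^2=\pi^2/3$. These two facts give the upper bound. ∎

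Write $|x|$ for the maximum norm, $\Lambda_r(x)=\{y:|y-x|\le r\}$ and $\Lambda_r=\Lambda_r(0)$. In a sample $\Lambda_{4L}$, with complements taken inside the sample, we measure the entanglement across gaps of width $L$ by
$$\mathcal I_L=I(\Lambda_L,\Lambda_{2L}^c)+I(\Lambda_{2L},\Lambda_{3L}^c),\qquad 
\mathcal T_L=\mathcal C(\Lambda_L,\Lambda_{2L}^c)^2+\mathcal C(\Lambda_{2L},\Lambda_{3L}^c)^2 .$$
The gaps remove the contribution of states that merely sit on a cut. Since $\mathcal T_L\le\mathcal I_L$, we prove lower bounds for $\mathcal T_L$ and upper bounds for $\mathcal I_L$.

## III. Hamiltonian and ensemble

On $\ell^2(\mathbb Z^d)$ consider
$$(Hu)(x)=V_xu(x)+\sum_yt_{xy}u(y).$$
The following assumptions hold throughout.

**(H1)** The $V_x$ are independent and identically distributed, with density at most $\rho$, and are independent of $t$.

**(H2)** The hopping $t$ is Hermitian, random or not, and $t_{xy}=0$ unless $0<|x-y|\le R$, for an integer $R\ge1$. Its entries have finite moments of all orders. Its restrictions to two sets at distance greater than $R$ are independent.

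**(H3)** Each lattice translate of $t$ has the law of $t$, up to conjugation by a deterministic diagonal unitary.

These include the Anderson ensembles simulated in [3], with Gaussian site energies and fixed or Gaussian hopping. They also include uniform site energies and constant magnetic fields. The Rosenzweig–Porter ensemble has no spatial structure and is not included.

Constants $C,C_0,C_1,C_d,c_d$ depend only on $d$. Primed constants may depend on the ensemble. For a finite set $X$ put $J_X=1+\max_{x\in X}\sum_y|t_{xy}|$. Then $\|\chi_Xt\chi_X\|\le J_X$ and $\mathbb EJ_X^k\le C_k'|X|$.

The operator $H$ is almost surely essentially self-adjoint on finitely supported vectors, as we check after Proposition 3. Let $H_\Omega$ be its restriction to $\Omega$, a cube or the whole lattice, and let $G_\Omega(w)=(H_\Omega-w)^{-1}$. We omit the subscript for the whole lattice.

We use three standard consequences of (H1): spectral averaging [18], the Wegner estimate [19], and the fractional moment bound [20] (see also [21]). They state that
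$$\mathbb E_{V_y}\langle y|g(H_\Omega)|y\rangle\le\rho\int g(\lambda)\,d\lambda\qquad(g\ge0\text{ Borel}),\tag{1}$$
$$\mathbb P(\|G_\Omega(w)\|>s)\le2\rho|\Omega|/s\qquad(\Omega\text{ finite},\ w\in\mathbb C),\tag{2}$$
$$\mathbb E|G_\Omega(x,y;w)|^{1/2}\le C'\qquad(w\notin\mathbb R).\tag{3}$$
In eq. (1) all variables other than $V_y$ are held fixed. Eq. (2) gives $\mathbb E\|G_\Omega(w)\|^p\le C'|\Omega|^p$ for $p=1/2$ and $p=3/4$.

**Definition.** An energy $E$ is *localized* if there are an open interval $U\ni E$ and constants $D,\zeta>0$ such that
$$\mathbb E|G(0,x;w)|^{1/4}\le De^{-|x|^\zeta}\tag{4}$$
for all $x$ and all nonreal $w$ with $\operatorname{Re}w\in U$.

This is the usual fractional moment condition, with stretched exponentials allowed as in [7]. The localized energies form an open set. Its boundary points, the mobility edges, are therefore not localized.

## IV. Single parameter formulation of the boundary sensitivity

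A function $u$ on a cube $\Lambda$ is a *$w$-solution in $\Lambda$* if $(Hu)(x)=wu(x)$ whenever $\Lambda_R(x)\subset\Lambda$. No boundary condition is imposed. For $A\subset\Lambda$, let $\omega_w(A,\Lambda)\in[0,1]$ be the smallest number such that
$$\|u\|_A\le\omega_w(A,\Lambda)\,\|u\|_\Lambda\quad\text{for every $w$-solution $u$ in }\Lambda .$$
Here $\|u\|_A$ is the $\ell^2$ norm on $A$. The number $\omega_w(A,\Lambda)$ is a Borel function of $w$ and $H_\Lambda$. The parameter we follow is
$$m_w(L)=\mathbb E\,\omega_w(\Lambda_L,\Lambda_{2L}).$$

A solution restricts to a solution in any smaller cube. For $L'\ge L$, cover $\Lambda_{L'}$ by $\lceil L'/L\rceil^d$ cubes of radius $L$ contained in it. By (H3),
$$\mathbb E\,\omega_w(\Lambda_{L'},\Lambda_{L'+L})\le\lceil L'/L\rceil^d\,m_w(L).\tag{5}$$

In this section $z=E+i\eta$ and $z'=E+i\eta/M$, with $\eta>0$ and $M\ge1$. The next lemma is deterministic. Its coefficients involve the ratio $M$ but neither the volume nor the hopping.

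**Lemma 2.** Let $A\subset B\subset\Lambda$, and let $\Omega$ be $\Lambda$ or $\mathbb Z^d$. Then
$$\omega_{z'}(A,\Lambda)\le2M\omega_z(B,\Lambda)+2\eta\,\|\chi_AG_\Omega(z')\chi_{\Omega\setminus B}\|.\tag{6}$$
Moreover, every $z'$-solution $u$ in $\Lambda$ satisfies
$$\|u\|_B\le M\|u\|_{\Lambda\setminus B}+2M\omega_z(B,\Lambda)\|u\|_\Lambda.\tag{7}$$

*Proof.* Let $u$ be a $z'$-solution with $\|u\|_\Lambda=1$, extended by zero. Put
$$K=(z'-z)G_\Omega(z),\qquad v=(1-K)u .$$
Then $\|K\|\le1-1/M$ and $\|v\|\le2$. Since $(H_\Omega-z)v=(H_\Omega-z')u$, the restriction of $v$ to $\Lambda$ is a $z$-solution. Hence $\|v\|_B\le2\omega_z(B,\Lambda)$.

The inverse $(1-K)^{-1}=1+(z'-z)G_\Omega(z')$ has norm at most $M$. Eq. (6) now follows from
$$\chi_Au=\chi_A(1-K)^{-1}\chi_Bv+(z'-z)\chi_AG_\Omega(z')\chi_{\Omega\setminus B}\,v .$$
From $u=v+Ku$ we also get $\|u\|_B\le\|v\|_B+(1-1/M)\|u\|_B+\|u\|_{\Lambda\setminus B}$, which is eq. (7). ∎

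The last term of eq. (6) is the one that entanglement will control. We therefore define
$$a_w(L)=|\operatorname{Im}w|\ \mathbb E\,\|\chi_{\Lambda_L}G_\Omega(w)\chi_{\Omega\setminus\Lambda_{3L}}\|,\tag{8}$$
where $\Omega$ is either the sample $\Lambda_{4L}$ or $\mathbb Z^d$. Propositions 3 and 4 hold for both choices.

**Proposition 3.** Let $\kappa=64$, $L\ge R$ and $w,w'\in\mathbb C$. Then
$$m_{z'}(\kappa L)\le C_1M\,[\,m_z(L)+a_{z'}(L)\,],\tag{9}$$
$$m_{z'}(\kappa L)\le C_1M\,[\,m_z(L)+m_{z'}(L)^{4/3}\,],\tag{10}$$
$$m_w(\kappa L)\le C'L^d\,m_w(L)^{4/3},\tag{11}$$
$$m_{w'}(L)\le2m_w(L)+C'(L^d|w-w'|)^{1/2}.\tag{12}$$
For nonreal $w$, every integer $k\ge1$ and $L\ge2kR$,
$$m_w(L)\le C_k'\,L^d\,(L|\operatorname{Im}w|)^{-k}.\tag{13}$$

*Proof of eq. (9).* Apply eq. (6) to $\Lambda_L\subset\Lambda_{3L}\subset\Lambda_{4L}$ and use eq. (5). This gives
$$\mathbb E\,\omega_{z'}(\Lambda_L,\Lambda_{4L})\le2M[3^dm_z(L)+a_{z'}(L)].$$
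Now cover $\Lambda_{\kappa L}$ by $\kappa^d$ cubes $\Lambda_L(x)$ contained in it. For each of them $\Lambda_{4L}(x)\subset\Lambda_{2\kappa L}$, and summing gives eq. (9).

*Proof of eqs. (10) and (11).* Put $m=m_w(L)$. Call a point $x\in L\mathbb Z^d\cap\Lambda_{126L}$ *bad* if $\omega_w(\Lambda_L(x),\Lambda_{2L}(x))>m^{1/3}$, and *good* otherwise. A point is bad with probability at most $m^{2/3}$, and these events are independent for two points at distance at least $6L$. Outside an event of probability $Cm^{4/3}$, all bad points therefore lie within distance $5L$ of one point $b\in L\mathbb Z^d$. We work outside that event.

Let $u$ be a $w$-solution in $\Lambda_{128L}$ of norm one, and put $f(x)=\|u\|_{\Lambda_L(x)}$ for $x\in L\mathbb Z^d\cap\Lambda_{127L}$. At a good point,
$$f(x)\le3^dm^{1/3}\max_{|x'-x|\le L}f(x').$$
If $|x|\le119L$ and $|x-b|\ge13L$, all grid points within $7L$ of $x$ are good, so this can be iterated eight times. With $B=\Lambda_{13L}(b)$ we obtain
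$$\|u\|_{\Lambda_{119L}\setminus B}\le Cm^{8/3}.\tag{14}$$
If $|b|>77L$, then $B$ misses $\Lambda_{64L}$, and eq. (14) already bounds $\|u\|_{\Lambda_{64L}}$. Otherwise $B'=\Lambda_{14L}(b)$ lies in $\Lambda_{119L}$, and it remains to bound $\|u\|_B$.

For $w=z'$, eqs. (7) and (14) give
$$\|u\|_B\le CMm^{8/3}+2M\omega_z(B,B').$$
Bound the last term by its sum over the at most $C$ possible values of $b$, and take expectations using eq. (5). This proves eq. (10).

For general $w$, use instead $(H_B-w)\chi_Bu=-\chi_Bt\chi_{B'\setminus B}u$. Since $\|u\|_B\le1$, this gives
$$\|u\|_B\le\big(CJ_{B'}\|G_B(w)\|\,m^{8/3}\big)^{1/2}.$$
For each fixed $b$, Hölder's inequality and eq. (2) give
$$\mathbb E(J_{B'}\|G_B(w)\|)^{1/2}\le(\mathbb EJ_{B'}^{3/2})^{1/3}(\mathbb E\|G_B(w)\|^{3/4})^{2/3}\le C'L^d .$$
Summing over $b$ proves eq. (11).

*Proof of eq. (12).* Let $u$ be a $w'$-solution in $\Lambda=\Lambda_{2L}$ of norm one. Then $u-(w'-w)G_\Lambda(w)u$ is a $w$-solution at distance at most $s=|w-w'|\,\|G_\Lambda(w)\|$ from $u$. Treating $s\le1$ and $s>1$ separately, we get $\omega_{w'}(\Lambda_L,\Lambda)\le2\omega_w(\Lambda_L,\Lambda)+s^{1/2}$. Now use eq. (2).

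*Proof of eq. (13).* This is a Combes–Thomas type estimate [22]. Let $\ell=\lfloor L/k\rfloor\ge2R$ and $L\le r\le2L-\ell$. Choose a real function $\phi$ equal to one on $\Lambda_r$, supported in $\Lambda_{r+\ell-R}$, with Lipschitz constant at most $2/\ell$. A $w$-solution $u$ in $\Lambda_{2L}$ satisfies $(H-w)\phi u=[t,\phi]u$. Therefore
$$|\operatorname{Im}w|\,\|u\|_{\Lambda_r}\le2R\,\ell^{-1}J_{\Lambda_{2L}}\|u\|_{\Lambda_{r+\ell}} .$$
Iterate $k$ times, starting from $r=L$, and take expectations. ∎

The last proof involves only finitely supported vectors. It shows that almost surely $Hu=\pm iu$ has no nonzero solution in $\ell^2(\mathbb Z^d)$. This is the essential self-adjointness claimed in section III.

## V. Evolution of the entanglement with the length scale

Fix $\alpha\in(0,1)$ and put $W_L=[E-L^{-\alpha},E+L^{-\alpha}]$. Let $(E_k,\psi_k)$ be the normalized eigenpairs of $H_{\Lambda_{4L}}$, and let $\Gamma^L_\mu$ be its Fermi projection at level $\mu$. We call the scale $L$ *$\varepsilon$-entangled at $E$* if both of the following hold:
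$$\mathbb P\Big(\sum_{E_k\in W_L}\mathcal T_L(\psi_k)\ge\varepsilon\Big)\ge\varepsilon,\tag{15}$$
$$\mathbb P\big(\mathcal T_L(\Gamma^L_\mu)\ge\varepsilon\big)\ge\varepsilon\quad\text{for some deterministic }\mu\in W_L.\tag{16}$$
The upper density of a set $\mathcal N\subset\mathbb N$ is $\limsup_{N\to\infty}|\mathcal N\cap[1,N]|/N$.

**Theorem 1.** Assume (H1)–(H3).

(a) If $E$ is localized, there is $\zeta>0$ such that, for all large $L$,
$$\mathbb E\sum_{E_k\in W_L}\mathcal I_L(\psi_k)+\sup_{\mu\in W_L}\mathbb E\,\mathcal I_L(\Gamma^L_\mu)\le e^{-L^\zeta}.$$

(b) If $E$ is not localized and $0<\varepsilon<1$, the set of $n$ for which $2^n$ is not $\varepsilon$-entangled at $E$ has upper density at most $C_d/\log(1/\varepsilon)$.

On the infinite lattice, let $\Gamma_\mu$ be the Fermi projection of $H$, and put
$$\tau_L(\mu)=L^d\sum_{|x|>L}\mathbb E|\Gamma_\mu(0,x)|^2,\qquad\tau_L^*=\sup_{\mu\in W_L}\tau_L(\mu).$$

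**Theorem 2.** Assume (H1)–(H3).

(a) If $E$ is localized, then $\tau_L^*\le e^{-L^\zeta}$ for some $\zeta>0$ and all large $L$.

(b) If $E$ is not localized and $0<\varepsilon<1$, the set of $n$ with $\tau^*_{2^n}\le\varepsilon$ has upper density at most $C_d/\log(1/\varepsilon)$. Moreover, $\tau_L^*\ge L^{-o(1)}$ as $L\to\infty$ through all integers.

(c) Lebesgue-almost every energy $E$ that is not localized satisfies $\limsup_{L\to\infty}\tau_L(E)\ge c_d>0$.

By (b), if $\mathbb E|\Gamma_\mu(0,x)|^2=o(|x|^{-2d})$ uniformly for $\mu$ in an open interval, then the whole interval is localized. By (a) and (c), almost every $E$ is localized if and only if $\sum_x|x|^d\,\mathbb E|\Gamma_E(0,x)|^2<\infty$.

### A. Dynamics of the sensitivity parameter

Fix $\beta\in(\alpha,1)$ and put
$$q(L)=\sup_{0<\eta\le L^{-\beta}}a_{E+i\eta}(L).$$

**Proposition 4.** There is a constant $C_0$ with the following property. Suppose that, for some $\varepsilon\in(0,1)$, the set $\{n:q(2^n)\le\varepsilon\}$ has upper density greater than $\delta=C_0/\log(1/\varepsilon)$. Then there is a bounded open interval $U\ni E$ such that, for all large $L$,
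$$\bar m(L):=\sup_{\operatorname{Re}w\in U}m_w(L)\le e^{-L^{1/15}}.\tag{17}$$

*Proof.* Put $\theta=\varepsilon^{1/7}$ and $M=1/(2C_1\theta)$. The hypothesis forces $\delta<1$, that is, $\varepsilon<e^{-C_0}$. Choose $C_0\ge4000d$ so large that this implies $M\ge\theta^{-1/2}\ge\kappa^2$.

Since $\kappa=2^6$, there is $s\in\{0,\dots,5\}$ such that, with $L_j=2^s\kappa^j$, the set $\mathcal N=\{j:q(L_j)\le\theta^7\}$ has upper density greater than $\delta$. Call a pair $(n,\eta)$ *admissible* if $0<\eta\le L_n^{-\beta}$ and
$$m_{E+i\eta}(L_j)\le\theta^{6+j-n}\quad\text{for all }j\ge n .$$

**Initial condition.** Take $\eta=L_n^{-\beta}$ and $j\ge n$, with $n$ large. Eq. (13) bounds $m_{E+i\eta}(L_j)$ by $C_k'L_j^{d-k(1-\beta)}$. This is at most $C_k'\theta^{2j}$ for a large fixed $k$. Hence there is $n_0$, with $L_{n_0}\ge R$, such that $(n,L_n^{-\beta})$ is admissible for every $n\ge n_0$.

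**An arbitrary scale.** If $(n,\eta)$ is admissible and $n\ge n_0$, then so is $(n+1,\min\{\eta,L_{n+1}^{-\beta}\})$. When the minimum is $\eta$, this follows from the definition. Otherwise it is the initial condition.

**A weakly entangled scale.** Suppose that $(n,\eta)$ is admissible, $n\ge n_0$ and $n+1\in\mathcal N$. We claim that $(n+2,\eta/M)$ is admissible. Since $M\ge\kappa^2$, we have $\eta/M\le L_{n+2}^{-\beta}$. Write $m_j'=m_{E+i\eta/M}(L_j)$. Eq. (9) at scale $L_{n+1}$ gives
$$m'_{n+2}\le\frac{\theta^7+\theta^7}{2\theta}=\theta^6 .$$
If $m'_{n+2+l}\le\theta^{6+l}$ for some $l\ge0$, then eq. (10) gives
$$m'_{n+3+l}\le\frac{\theta^{8+l}+\theta^{8+4l/3}}{2\theta}\le\theta^{7+l}.$$
The claim follows by induction.

**Passing the level spacing.** Start from $(n_0,L_{n_0}^{-\beta})$. Move from $n$ to $n+2$ whenever $n+1\in\mathcal N$, and to $n+1$ otherwise. Each element of $\mathcal N$ above $n_0$ is either used in a move of the first kind, or directly follows an element that is. There are therefore admissible pairs $(n,\eta)$, with $n$ arbitrarily large, such that
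$$\eta\le M^{-\delta n/2}\le\theta^{\delta n/4}=e^{-C_0n/28}.$$
Take such a pair and put $L=L_{2n}$, so that $L\le e^{9n}$ for large $n$. Admissibility gives $m_{E+i\eta}(L)\le\theta^n\le\theta^{\delta n/4}$. Thus both $\eta$ and $m_{E+i\eta}(L)$ are at most $\sigma:=L^{-13d}$. If $n$ is large enough, eq. (12) now gives
$$m_w(L)\le L^{-5d}\qquad\text{for all }|w-E|\le\sigma.\tag{18}$$

**Larger scales.** For these $w$ put $x_l=(\kappa^lL)^{4d}\,m_w(\kappa^lL)$. By eq. (11), for large $L$,
$$x_{l+1}\le C'\kappa^{4d}(\kappa^lL)^{-d/3}x_l^{4/3}\le x_l^{4/3}.$$
Since $x_0\le1/e$, we obtain $m_w(\kappa^lL)\le\exp(-(4/3)^l)$. Eq. (5) covers the intermediate scales at the cost of a factor $\kappa^d$. As $\log(4/3)/\log64>1/15$, the bound in eq. (17) holds uniformly in the disc $|w-E|\le\sigma$.

For $|\operatorname{Im}w|\ge\sigma/2$, eq. (13) gives the bound in eq. (18) at one larger scale, uniformly in $w$, and the same iteration applies. Hence $U=(E-\sigma/2,E+\sigma/2)$ has the required property. ∎

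### B. Entanglement at localized energies

Assume eq. (17). Let $\Omega$ be a cube or $\mathbb Z^d$. Suppose that $\Lambda_{2r}(x)\subset\Omega$ and $y\in\Omega\setminus\Lambda_{2r}(x)$, with $r\ge1$. Abbreviate $\omega(w)=\omega_w(\Lambda_r(x),\Lambda_{2r}(x))$.

**Green function.** For nonreal $w$, the column $G_\Omega(\cdot,y;w)$ is a $w$-solution in $\Lambda_{2r}(x)$. Hence
$$|G_\Omega(x,y;w)|\le\omega(w)\sum_{x'\in\Lambda_{2r}(x)}|G_\Omega(x',y;w)|.$$
For $\operatorname{Re}w\in U$, the Cauchy–Schwarz inequality and eq. (3) give
$$\mathbb E|G_\Omega(x,y;w)|^{1/4}\le C'r^{d/2}\,\bar m(r)^{1/4}.\tag{19}$$
So eq. (17) implies that $E$ is localized.

Conversely, suppose that $E$ is localized, and take $\Omega=\mathbb Z^d$ in eq. (8). For $\eta\le1$, the variable $\eta\|\chi_{\Lambda_L}G(E+i\eta)\chi_{\Lambda_{3L}^c}\|$ is at most one, and so at most its own fourth root. It is therefore bounded by $\sum_{x\in\Lambda_L,\,y\notin\Lambda_{3L}}|G(x,y;E+i\eta)|^{1/4}$. By eq. (4), $q(L)\to0$, and Proposition 4 applies. Thus **$E$ is localized if and only if eq. (17) holds for some open interval $U\ni E$.**

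**Fermi projection.** By eq. (1), a fixed $\mu\in U$ is almost surely not an eigenvalue of $H_\Omega$. The $(x,y)$ entry of its Fermi projection $\Gamma$ is then $-\frac1{2\pi}\int_{\mathbb R}G_\Omega(x,y;\mu+i\eta)\,d\eta$.

Row $x$ of the equation $(H_\Omega-w)G_\Omega=1$, together with $\|G_\Omega\|\le1/|\eta|$, gives
$$|G_\Omega(x,y;\mu+i\eta)|\le J_{\{x\}}\min(|\eta|^{-1},\eta^{-2}).$$
Use this bound on the factor $|G_\Omega|^{7/8}$, which makes the integral over $\eta$ converge. The Cauchy–Schwarz inequality and eq. (19) handle the remaining factor $|G_\Omega|^{1/8}$. As in [10], we obtain
$$\mathbb E|\Gamma(x,y)|\le C'r^{d/4}\,\bar m(r)^{1/8}.\tag{20}$$

**Eigenstates.** Let $\Omega=\Lambda_{4L}$. Each $\psi_k$ is an $E_k$-solution in $\Lambda_{2r}(x)$, so $|\psi_k(x)|^2\le\omega(E_k)$. The function $\omega(\cdot)$ does not depend on $V_y$. Eq. (1) therefore gives
$$\mathbb E\sum_{E_k\in U}|\psi_k(x)|^2|\psi_k(y)|^2\le\rho\,|U|\,\bar m(r).\tag{21}$$

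*Proof of Theorems 1(a) and 2(a).* For large $L$ we have $W_L\subset U$. The pairs of sites that enter $\mathcal T_L$ satisfy $x\in\Lambda_{2L}$ and $|y-x|>L$, so we may take $r=\lfloor L/2\rfloor$. By eqs. (20) and (21), both $\sup_{\mu\in W_L}\mathbb E\,\mathcal T_L(\Gamma_\mu^L)$ and $\mathbb E\sum_{E_k\in W_L}\mathcal T_L(\psi_k)$ are stretched-exponentially small. Lemma 1 gives $\mathcal I_L\le CL^d\mathcal T_L^{1/4}$, and there are at most $CL^d$ eigenstates. Jensen's inequality now proves Theorem 1(a).

Theorem 2(a) follows from eq. (20) on $\mathbb Z^d$, with $x=0$ and $r=\lfloor(|y|-1)/2\rfloor$, because $|\Gamma_\mu(0,y)|\le1$. ∎

### C. Entanglement at all other energies

Let $E$ not be localized. By Proposition 4 and the equivalence just proved, for either choice of $\Omega$ and every $\varepsilon\in(0,1)$,
$$\{n:q(2^n)\le\varepsilon^{1/4}\}\ \text{ has upper density at most }\ 4C_0/\log(1/\varepsilon).\tag{22}$$
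It remains to bound $q$ by the entanglement.

Let $0<\eta\le L^{-\beta}$ and $f(\lambda)=\eta/(\lambda-E-i\eta)$. Put $A=\Lambda_L$ and $B=\Omega\setminus\Lambda_{3L}$, so that $a_{E+i\eta}(L)=\mathbb E\|\chi_Af(H_\Omega)\chi_B\|$. We have $|f|\le1$ everywhere, and $|f|\le L^{\alpha-\beta}$ outside $W_L$.

**Single-particle states.** Take $\Omega=\Lambda_{4L}$. Among the eigenstates with $E_k\in W_L$, let $\Pi_1$ project onto those with $P_{\Lambda_{2L}}\ge1/2$, and $\Pi_2$ onto the others. Both projections commute with $f(H_\Omega)$, so
$$\|\chi_Af(H_\Omega)\chi_B\|\le\|\Pi_1\chi_B\|_{\rm HS}+\|\chi_A\Pi_2\|_{\rm HS}+L^{\alpha-\beta}.$$
A state of the first kind has $P_B\le\frac12\mathcal C(\Lambda_{2L},\Lambda_{3L}^c)^2$. A state of the second kind has $P_A\le\frac12\mathcal C(\Lambda_L,\Lambda_{2L}^c)^2$. Hence
$$\|\chi_Af(H_\Omega)\chi_B\|\le\Big(\sum_{E_k\in W_L}\mathcal T_L(\psi_k)\Big)^{1/2}+L^{\alpha-\beta}.\tag{23}$$

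**Fermi sea.** Let $\Gamma_\mu^\Omega$ be the Fermi projection of $H_\Omega$, and put $\varphi_L(\mu)=\mathbb E\|\chi_A\Gamma^\Omega_\mu\chi_B\|\le1$. The identity $f(H_\Omega)=-\int f'(\mu)\Gamma^\Omega_\mu\,d\mu$ gives
$$a_{E+i\eta}(L)\le\int\frac{\eta\,\varphi_L(\mu)\,d\mu}{(\mu-E)^2+\eta^2}\le\pi\sup_{W_L}\varphi_L+2L^{\alpha-\beta}.\tag{24}$$

*Proof of Theorem 1(b).* The left side of eq. (23) is at most one. So if eq. (15) fails, then $q(L)\le\sqrt\varepsilon+\varepsilon+L^{\alpha-\beta}$. If eq. (16) fails, then $\varphi_L\le\frac12\sqrt\varepsilon+\varepsilon$ on $W_L$, and eq. (24) applies. In both cases $q(L)\le5\sqrt\varepsilon$ for large $L$. For $\varepsilon\le5^{-4}$ this is at most $\varepsilon^{1/4}$, and eq. (22) proves the claim. For larger $\varepsilon$ the claim is trivial once $C_d\ge4\log5$. ∎

*Proof of Theorem 2(b).* Take $\Omega=\mathbb Z^d$. Bounding the operator norm by the Hilbert–Schmidt norm and using (H3), we get
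$$\varphi_L(\mu)^2\le3^d\,\tau_L(\mu).\tag{25}$$
Suppose that $\varepsilon$ is below a threshold depending only on $d$. If $\tau_L^*\le\varepsilon$ and $L$ is large, eq. (24) then gives $q(L)\le\varepsilon^{1/4}$. Eq. (22) proves the density bound for such $\varepsilon$, and enlarging $C_d$ covers the rest.

For the second statement, fix $\gamma\in(0,1)$ and choose $\varepsilon$ so that the exceptional set has upper density below $\gamma/2$. For large $L$ and $n=\lceil\log_2L\rceil$, the interval $[n,(1+\gamma)n]$ then contains an integer that is not exceptional. So there is $L'\in[L,(2L)^{1+\gamma}]$ with $\tau^*_{L'}>\varepsilon$. Since $W_{L'}\subset W_L$,
$$\tau_L^*\ge(L/L')^d\tau^*_{L'}\ge4^{-d}\varepsilon L^{-d\gamma}.$$
As $\gamma$ is arbitrary, the statement follows. ∎

*Proof of Theorem 2(c).* Put $\varepsilon_0=e^{-2C_0}$, and define $c_d$ by $\pi(3^dc_d)^{1/2}=\varepsilon_0/2$. Let $Z_N$ be the set of $\mu$ with $\tau_L(\mu)\le c_d$ for all $L\ge N$.

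Let $E$ be a Lebesgue density point of $Z_N$. The Poisson kernel at $E+i\eta$ gives the complement of $Z_N$ a mass that vanishes as $\eta\to0$. The first inequality of eq. (24) holds at every energy, and with eq. (25) it gives $q(L)\le\varepsilon_0$ for all large $L$. By Proposition 4, $E$ is localized. Almost every point of $\bigcup_NZ_N$ is therefore localized, which is the claim. ∎

## VI. Application to two standard Hamiltonians

**Anderson ensemble in $d\ge3$.** Eq. (4) excludes absolutely continuous spectrum in $U$. Indeed, $\operatorname{Im}G(0,0;\lambda+i\eta)=\eta\sum_x|G(0,x;\lambda+i\eta)|^2$ then has a moment of order $1/8$ that is $O(\eta^{1/8})$.

Theorem 1.1 of the preprint [11] states that the nearest-neighbour model with sufficiently weak uniform disorder has an open interval of absolutely continuous spectrum. Given that result, the energies that are not localized form a nonempty closed set. This set is bounded, since energies outside the spectrum are localized [22]. The model therefore has mobility edges, and Theorems 1(b) and 2(b) hold at each of them. The proofs of our theorems do not use [11].

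**Quantum Hall ensemble in $d=2$.** Take nearest-neighbour hopping in a constant magnetic field, with bounded site energies. The Hall conductance is constant on intervals where the Fermi projection decays rapidly and uniformly [9, 10]. By eq. (20), an energy that is not localized must therefore lie between any two spectral gaps with different Hall conductances. Theorems 1(b) and 2(b) apply there even if that energy is isolated.

## VII. Conclusion

Under (H1)–(H3), entanglement across a macroscopic gap decides whether an energy is localized. If either quantity in Theorem 1(a) tends to zero, at any rate whatever, then the energy is localized and both decay stretched-exponentially. Otherwise both exceed a threshold depending only on the dimension at most dyadic scales. This gives a rigorous form of the insensitivity to system details sought in [3], for single particles and for Slater determinants. It does not establish the particular crossover curve proposed there.

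Three questions remain open. We have not removed the exceptional scales, nor the shift of the Fermi level at a prescribed energy. We have not proved the matching upper bound at a mobility edge, so the optimality of the exponent $2d$ rests on scaling theory. Finally, eq. (15) bounds a sum over eigenstates. Whether a typical eigenstate at a mobility edge carries entanglement of order one is a stronger statement, which the present argument does not reach.
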